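# Sums of Memoryless Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Memoryless sequences are individual sequences on which no continuous finite-window predictor improves on a constant. They are not closed under addition, and we ask which sequences they span. For squared loss, a bounded sequence is a finite sum of bounded, centered memoryless sequences if and only if its weighted sliding sums obey Hoeffding's inequality. Three summands always suffice, each with the block frequencies of an i.i.d. sequence, and two do not. The proof gives a dimension-free converse to Azuma's inequality: every bounded subgaussian vector is a sum of three vectors, each having bounded i.i.d. coordinates. For convex differentiable losses on convex outcome spaces, we determine the affine hull of the memoryless sequences from the property that the loss elicits. In one dimension, it contains every bounded sequence unless the relevant level set of the property is a level set of the mean. We apply these results to normal binary sequences and prediction markets.

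**Keywords:** individual sequences, martingale differences, subgaussian vectors, property elicitation.

## 1. Introduction

A sum of unpredictable sequences may be predictable. Each summand is unpredictable from its own past, but the past of one can say a great deal about the future of another. It is natural to ask what trace of randomness, if any, survives addition.

We study this question for the memoryless sequences of Nobel (2004) and Frongillo and Nobel (2020). Under squared loss, these are the sequences whose weak limits are martingale differences. Those papers deduce that the sliding sums of a memoryless sequence satisfy Hoeffding's inequality. The same argument applies to weighted sliding sums, and the resulting inequality is preserved by addition, at the cost of a larger constant.

Our principal result, Theorem 13, is that nothing else survives: every bounded sequence satisfying the weighted inequality is a sum of three bounded memoryless sequences. For example, for almost every $\theta$ the sequence $y_i=\cos(2^i\theta)$ is such a sum, although the rule $y_{i+1}=2y_i^2-1$ predicts it without error. It also follows that a sum of any finite number of bounded memoryless sequences can be rewritten with three. Theorem 14 shows that three is optimal.

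For other losses the answer depends on the elicited property. A Hoeffding inequality survives in each direction in which the property fixes the mean, and there are no other constraints (Theorem 15). Thus the memoryless sequences of an asymmetric squared loss span all bounded sequences, however slight the asymmetry.

The main difficulty is to keep the summands bounded while making their sum exact. We resolve it with a splitting lemma, which writes a weakly dependent vector in $\{-2,0,2\}^n$ as the sum of two sign vectors, each having independent coordinates.

### 1.1. Related Work

The closest results concern sums of Gaussian vectors. Building on Song (2026), Hua, Song, and Tudose (2026) solved Talagrand's convexity problem by showing that a subgaussian vector is, up to scaling, a sum of three standard Gaussian vectors. Their summands are unbounded even when the given vector is bounded, and truncating them destroys the sum. Theorem 12 obtains bounded summands without increasing their number. We use their log-concave martingale coupling. Their other step, a splitting into two Gaussians based on rotation invariance, is replaced here by the splitting lemma. In dimension one, sums of dependent uniform variables were characterized by Mao, Wang, and Wang (2019). Delbaen (2024) writes $L^2$ martingales as infinite sums of martingales with independent increments.

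To obtain the coupling we combine the theorem of Bednorz and Latała (2014) with the tensorization argument of Liu (2025) and van Handel (2025). We claim no novelty for this step; see also arXiv:2612.36381 for convex-order comparisons with Rademacher series. Lemma 8 is a version of a spectral gap bound of Anari et al. (2024), which we prove by the method of Boudou et al. (2006). The map used in the splitting lemma is a form of iterative proportional fitting. The idea of finding a class of potentials preserved by such an iteration appears in Fathi, Gozlan, and Prod'homme (2020).

## 2. Memoryless Sequences and Hoeffding Sequences

This section recalls the known characterization of memoryless sequences and introduces the class that will turn out to be their span. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $y_i^j$ for $(y_i,\dots,y_j)$.

### 2.1. Memoryless Sequences

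Let $\mathcal X\subseteq\mathbb R^d$ be open and convex, and let $\mathcal Y\subseteq\mathbb R^d$ be closed. A loss $\ell:\mathcal X\times\mathcal Y\to\mathbb R$ is assumed to be jointly continuous and convex in its first argument, with a jointly continuous gradient $\nabla\ell$ in that argument.

**Definition 1** *A sequence $\mathbf y\in\mathcal Y^{\mathbb N}$ is* $\ell$-memoryless for $c\in\mathcal X$ *if, for every $k\ge1$ and every bounded continuous $g:\mathcal Y^k\to\mathcal X$,*
$$\liminf_{n\to\infty}\frac1n\sum_{i=k+1}^n\big[\ell(g(y_{i-k}^{i-1}),y_i)-\ell(c,y_i)\big]\ge0 .$$

A *weak limit* of a bounded sequence $\mathbf y$ is a random vector $(Y_1,\dots,Y_m)$ whose law is a limit point, as $n\to\infty$, of the empirical laws of the windows $y_{i+1}^{i+m}$, $0\le i<n$.

**Theorem 2 (Frongillo and Nobel (2020), Theorem 9 and Lemma 16)** *A bounded sequence is $\ell$-memoryless for $c$ if and only if all its weak limits satisfy $\mathbb E[\nabla\ell(c,Y_{k+1})\mid Y_1^k]=0$ for $0\le k<m$.*

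When no loss is named, *memoryless* will mean real-valued, bounded, and memoryless for $0$ under squared loss. Equivalently, all weak limits are martingale difference sequences. A bounded sequence is *normal for* a law $\rho$ if its only weak limits are the product laws $\rho^m$. A real sequence that is normal for a centered law is memoryless.

### 2.2. Hoeffding Sequences

**Definition 3** *A bounded real sequence $\mathbf y$ is a* Hoeffding sequence *with parameter $\sigma>0$ if, for every $m\ge1$, every unit vector $t\in\mathbb R^m$, and every $x>0$,*
$$\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}I\big\{|\langle t,y_{i+1}^{i+m}\rangle|>x\big\}\le 2e^{-x^2/2\sigma^2}. \tag{1}$$

The weights matter. The sequence $(-1)^i$ has bounded sliding sums, but it is not a Hoeffding sequence.

**Lemma 4** *The Hoeffding sequences form a vector space that contains every memoryless sequence.*

**Proof** Closure under scaling is clear. Closure under addition follows from a union bound and the inequality $\min(1,4e^{-z})\le2e^{-z/2}$. For a memoryless sequence, apply Azuma's inequality to each weak limit, and the Portmanteau theorem to the closed set $\{|\langle t,\cdot\rangle|\ge x\}$. ■

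Call a random vector $X$ *$\sigma$-subgaussian* if $\mathbb Ee^{\langle t,X\rangle}\le e^{\sigma^2|t|^2/2}$ for all $t$. Such a vector is centered. The next lemma shows that (1) controls non-overlapping blocks in any long interval, with no loss in the parameter.

**Lemma 5** *Let $\mathbf y$ be a Hoeffding sequence with parameter $\sigma$. Fix $m$, and let $k_r\to\infty$ and $0\le n_r=O(k_r)$. Then every limit point of the empirical laws of the blocks $y_{i+1}^{i+m}$, $i\in\{n_r+jm:0\le j<k_r\}$, is $\sigma$-subgaussian.*

**Proof** Pass to a subsequence with limit $Y$. Let $\mathrm{Av}_r$ denote the average over the stated indices $i$, and put $f_i=\exp\langle t,y_{i+1}^{i+m}\rangle$ for a fixed $t\ne0$. For fixed $N$, replacing $f_i$ by $N^{-1}\sum_{0\le j<N}f_{i+jm}$ changes its average by $o(1)$. Jensen's inequality therefore gives, for each $k\ge1$,
$$\big(\mathbb Ee^{\langle t,Y\rangle}\big)^k\le N^{-k}\sum_{0\le j_1,\dots,j_k<N}\limsup_r\mathrm{Av}_r\,f_{i+j_1m}\cdots f_{i+j_km}.$$
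Tuples with a repeated index contribute $O(1/N)$. For any other tuple, the product is the exponential of a weighted sliding sum whose weights have squared norm $k|t|^2$.

For nonnegative terms, $\mathrm{Av}_r$ is at most $C_0$ times the average over all $i<n_r+mk_r$, where $C_0=\sup_r(n_r+mk_r)/k_r$. With $\tau^2=k\sigma^2|t|^2$, inequality (1) bounds each remaining limit superior by
$$C_0\Big(1+2\int_0^\infty e^{x-x^2/2\tau^2}dx\Big)\le C_0\big(1+2\sqrt{2\pi}\,\tau e^{\tau^2/2}\big).$$
Let $N\to\infty$, take $k$th roots, and let $k\to\infty$. ■

We will construct individual sequences at random, using the following law of large numbers.

**Lemma 6** *Let $Z_1,Z_2,\dots$ take values in a compact subset of a Euclidean space. Suppose the sequence consists of independent consecutive blocks of deterministic lengths, and that the block containing index $i$ has length $O(i^{1/4})$. Then with probability one, for every $m$ and every continuous $f$,*
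$$\frac1n\sum_{i=0}^{n-1}\big[f(Z_{i+1}^{i+m})-\mathbb Ef(Z_{i+1}^{i+m})\big]\to0 .$$

**Proof** Changing one block changes the sum by $O(n^{1/4})$. By the bounded differences inequality, a deviation of $\epsilon n$ has probability at most $2e^{-c\sqrt n}$, with $c>0$ independent of $n$. Apply the Borel–Cantelli lemma to a countable dense family of functions $f$. ■

## 3. A Splitting Lemma

We now prove the result on which the decomposition rests. It requires a measure of the interaction between coordinates, and an estimate of how this measure changes when variables are summed out. Throughout the section, $\eta>0$ is smaller than a suitable absolute constant, and all implied constants are absolute. In particular they do not depend on the dimension. For matrices, $O(\cdot)$ refers to the operator norm.

### 3.1. Weak Interactions

Let $\Omega=\Omega_1\times\dots\times\Omega_n$, where each factor has at most six elements. For $z\in\Omega$, let $z^{i\to s}$ be $z$ with its $i$th coordinate replaced by $s$.

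**Definition 7** *For $H:\Omega\to\mathbb R$ and $i\ne j$, let*
$$\Delta_{ij}H(z;s,t)=H(z^{i\to s,\,j\to t})-H(z^{i\to s})-H(z^{j\to t})+H(z).$$
*For $z,z',z''\in\Omega$, let $\Delta H(z;z',z'')$ be the matrix with zero diagonal and off-diagonal entries $\Delta_{ij}H(z;z_i',z_j'')$. The* interaction *of $H$ is the seminorm*
$$[H]=\max_{z,z',z''}\|\Delta H(z;z',z'')\| .$$

Composing $H$ with a coordinatewise map does not increase $[H]$. Adding functions of single coordinates, however large, does not change it.

We identify a function on $\{\pm1\}^n$ with its multilinear extension. In this case every matrix in the definition is obtained by zeroing rows and columns of
$$\Delta H(z):=\Delta H(z;-z,-z)=\big(4z_iz_j\,\partial_{ij}H(z)\big)_{ij}.$$
Hence $[H]=4\max_z\|\nabla^2H(z)\|$.

We repeatedly use the fact that the norm of a matrix is at most its largest absolute row or column sum. Thus a matrix with entries $O(B_{ij}^2)$ has norm $O(\|B\|^2)$. Also, if $[H]\le\eta$ and $b_{ij}=b_{ij}(z)=\max_{s,t}|\Delta_{ij}H(z;s,t)|$, then $b_{ij}=b_{ji}$ and
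$$\sum_{j\ne i}b_{ij}^2\le\sum_{s\in\Omega_i}\sum_{j\ne i}\max_t\Delta_{ij}H(z;s,t)^2\le6\eta^2. \tag{2}$$
So a matrix with zero diagonal and entries $O(b_{ij}^2)$ is $O(\eta^2)$.

For $y\in\{\pm1\}^n$, write $y^i$ for $y$ with its $i$th sign reversed, and put $\nabla_if(y)=f(y^i)-f(y)$.

**Lemma 8** *If $\nu\propto e^H$ is a law on $\{\pm1\}^n$ with $[H]\le\eta$, then $\operatorname{Var}_\nu f\le2\,\mathbb E_\nu\sum_i(\nabla_if)^2$ for every $f$.*

**Proof** Let $c_i(y)=\nu(y^i)/(\nu(y)+\nu(y^i))$ and $\mathcal Lf=\sum_ic_i\nabla_if$. Each map $f\mapsto-c_i\nabla_if$ is an orthogonal projection in $L^2(\nu)$, so
$$\mathcal E(f):=-\mathbb E f\mathcal Lf=\sum_i\mathbb E(c_i\nabla_if)^2.$$
For $i\ne j$ let $Q=\{y,y^i,y^j,(y^i)^j\}$, and define $r_{ij}$ by
$$\nu(y)r_{ij}(y)=\Big(\prod_{q\in Q}\nu(q)\Big)^{1/2}\Big/\sum_{q\in Q}\nu(q).$$
The right side is constant on $Q$, and the sum of $\nabla_if\,\nabla_jf$ over $Q$ is $(\nabla_i\nabla_jf)^2$. Hence $\mathbb E\,r_{ij}\nabla_if\nabla_jf\ge0$.

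With $M=\Delta H(y)$, direct substitution gives
$$\frac{r_{ij}}{c_ic_j}-1=\frac{e^{M_{ij}/2}}{1+c_ic_j(e^{M_{ij}}-1)}-1=\tfrac12M_{ij}-c_ic_jM_{ij}+O(M_{ij}^2).$$
The matrix with these entries and zero diagonal is $O(\eta)$. Therefore
$$\mathbb E(\mathcal Lf)^2=\mathcal E(f)+\sum_{i\ne j}\mathbb E\,c_ic_j\nabla_if\nabla_jf\ge(1-O(\eta))\,\mathcal E(f)\ge\tfrac12\mathcal E(f).$$
The nonzero eigenvalues of $-\mathcal L$ are thus at least $1/2$. Its kernel consists of the constants, so $\operatorname{Var}f\le2\mathcal E(f)$. ■

### 3.2. Summing Out Variables

Suppose now that $\Omega_i=\Sigma_i\times\{\pm1\}$. Write $z=(x,y)$ and
$$T(x)=\log\sum_{y\in\{\pm1\}^n}e^{H(x,y)} .$$
Fix $x,x',x''$, and let $\mathbb E$ denote expectation over $y$ with weights proportional to $e^{H(x,y)}$.

Let $Z_i'$ be the sum of the weights $e^{H(z^{i\to s})}$ over $s\in\{x_i'\}\times\{\pm1\}$, and let $\pi_i'$ be the probability measure on $\Omega_i$ obtained by normalizing these two weights. Define $Z_i'',\pi_i''$ and $Z_i,\pi_i$ in the same way from $x_i''$ and $x_i$. Put
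$$R_i'=Z_i'/Z_i,\qquad R_i''=Z_i''/Z_i,\qquad d_i'=\pi_i'-\pi_i,\qquad d_i''=\pi_i''-\pi_i .$$
These quantities depend on $y$, but not on $y_i$. For signed measures $\rho,\rho'$, let $\Delta_{ij}(\rho,\rho')$ be the integral of $\Delta_{ij}H(z;\cdot,\cdot)$ against $\rho\otimes\rho'$.

**Lemma 9** *Suppose $[H]\le\eta$, and let $D$ have zero diagonal and off-diagonal entries $\Delta_{ij}(d_i',d_j'')$. Then*
$$\Delta T(x;x',x'')=\mathbb ED+O(\eta^2), \tag{3}$$
*and for every $i$,*
$$T(x^{i\to x_i'})+T(x^{i\to x_i''})-2T(x)=\log\mathbb E[R_i'R_i'']+O(\eta^2). \tag{4}$$

**Proof** We first show that the normalized ratios $w_i'=R_i'/\mathbb ER_i'$ and $w_i''=R_i''/\mathbb ER_i''$ fluctuate little. For $k\ne i$ and $t=(x_k,-y_k)$,
$$\frac{w_i'(y^k)}{w_i'(y)}=\frac{\int e^{\Delta_{ik}H(z;s,t)}\pi_i'(ds)}{\int e^{\Delta_{ik}H(z;s,t)}\pi_i(ds)}=:1+N_{ik}.$$
Set $N_{ii}=0$. For probability measures $\rho_i,\rho_j'$, the matrix $(\Delta_{ij}(\rho_i,\rho_j'))$ is an average of matrices from Definition 7, so its norm is at most $\eta$. Expanding the exponentials and using (2), we find $N=O(\eta)$. Lemma 8 now gives, for every vector $p$,
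$$\operatorname{Var}\Big(\sum_ip_iw_i'\Big)\le O(\eta^2)\sum_ip_i^2\,\mathbb E(w_i')^2 .$$
Taking $p$ to be a coordinate vector shows that $\mathbb E(w_i')^2\le2$. Thus $\operatorname{Cov}(w')=O(\eta^2)$. The same holds for $w''$, and by Cauchy–Schwarz for the cross-covariance. Since $\mathbb ER_i'=\exp(T(x^{i\to x_i'})-T(x))$, and likewise for $R_i''$, this proves (4).

For $i\ne j$, consider the identity
$$e^{H(z^{i\to s,\,j\to t})}=e^{H(z^{i\to s})}\,e^{H(z^{j\to t})}\,e^{-H(z)}\,e^{\Delta_{ij}H(z;s,t)}.$$
Sum it over $s\in\{x_i'\}\times\{\pm1\}$ and $t\in\{x_j''\}\times\{\pm1\}$, and divide by the corresponding sum for $x_i,x_j$. The quotient has expectation $\exp(T(x^{i\to x_i',\,j\to x_j''})-T(x))$. It equals $R_i'R_j''(1+K_{ij})$, where
$$K_{ij}=\frac{\int e^{\Delta_{ij}H}\,d(\pi_i'\otimes\pi_j'')}{\int e^{\Delta_{ij}H}\,d(\pi_i\otimes\pi_j)}-1=D_{ij}+\Delta_{ij}(\pi_i,d_j'')+\Delta_{ij}(d_i',\pi_j)+O(b_{ij}^2). \tag{5}$$
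With $K_{ii}=0$ we have $K=O(\eta)$, and
$$\exp\Delta_{ij}T(x;x_i',x_j'')=1+\mathbb EK_{ij}+\operatorname{Cov}(w_i',w_j'')+\mathbb E[(w_i'-1)K_{ij}w_j'']+\mathbb E[K_{ij}(w_j''-1)].$$
For any random vectors $\alpha,\beta$, Cauchy–Schwarz gives
$$\big\|(\mathbb E\,\alpha_iK_{ij}\beta_j)_{ij}\big\|\le\max_y\|K\|\,\max_i(\mathbb E\alpha_i^2)^{1/2}\max_j(\mathbb E\beta_j^2)^{1/2}.$$
So the last two terms form matrices of norm $O(\eta^2)$. The same is true of the covariance term, since deleting a diagonal at most doubles the norm. Taking entrywise logarithms, we obtain $\Delta T=\mathbb EK+O(\eta^2)$.

It remains to dispose of the two middle terms in (5). Let $p=\pi_i(z_i)$ and $s=(x_i,-y_i)$, and let $\hat d_j''$ be the value of $d_j''$ at $y^i$. The conditional expectation of $\Delta_{ij}(\pi_i,d_j'')$ given all signs other than $y_i$ is
$$p(1-p)\int\Delta_{ij}H(z;s,t)\,(d_j''-\hat d_j'')(dt).$$
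Reversing $y_i$ multiplies the weights of $\pi_j$ and $\pi_j''$ by $e^{\Delta_{ij}H(z;s,t)}$, up to normalization. Hence $d_j''-\hat d_j''$ has total variation $O(b_{ij})$, and the last display is $O(b_{ij}^2)$. The other middle term is treated symmetrically. By (2), $\mathbb EK=\mathbb ED+O(\eta^2)$, which proves (3). ■

### 3.3. Splitting into Independent Signs

**Lemma 10 (Splitting)** *There is an absolute constant $\eta_0>0$ with the following property. Let $\nu\propto e^F$ be a law on pairs $(u,v)\in\{\pm1\}^n\times\{\pm1\}^n$. Suppose that $F$ depends only on $u+v$, and that $[F]\le\eta_0$ as a function of $2n$ signs. Then there are random sign vectors $U,V$ such that*

*(i) $U$ has independent coordinates, and $V$ has the same law as $U$;*

*(ii) $U+V$ has the law of $u+v$ under $\nu$.*

**Proof** Fix a small absolute constant $\eta$ and let $\eta_0=\eta/4$. Let $\mathcal A$ be the set of functions $a$ on $\{\pm1\}^n$ with $[a]\le\eta$ whose multilinear expansions have no constant or linear terms. This set is compact and convex.

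For $w\in\{-2,0,2\}^n$ and $y\in\{\pm1\}^n$, define $u=u(w,y)$ and $v=v(w,y)$ by
$$(u_i,v_i)=\begin{cases}(y_i,-y_i)&\text{if }w_i=0,\\ (w_i/2,\,w_i/2)&\text{otherwise.}\end{cases}$$
As $y$ varies, each pair with sum $w$ occurs equally often. For $a\in\mathcal A$, put
$$S(w)=\log\sum_ye^{-a(u(w,y))-a(v(w,y))},\qquad G(u,v)=F(u,v)-S(u+v),$$
$$T(u)=\log\sum_ve^{G(u,v)-a(v)} .$$
The law proportional to $e^{G(u,v)-a(u)-a(v)}$ is symmetric in $u$ and $v$, and it satisfies (ii) by the definition of $S$. Its first marginal is proportional to $e^{T-a}$, so it also satisfies (i) if $T-a$ is affine.

Consider the continuous map that sends $a$ to $T$ with its constant and linear terms removed. By Brouwer's theorem it suffices to show that this map preserves $\mathcal A$, that is, that $[T]\le\eta$.

*Estimate for $S$.* Apply Lemma 9 to $H(w,y)=-a(u)-a(v)$, which has $[H]\le2\eta$. Fix $w$, and let
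$$h_i=\partial_ia(v)-\partial_ia(u),\qquad m_i=\tanh h_i .$$
When the $i$th coordinate of $w$ is set to zero, $m_i$ is the conditional mean of $y_i$ given the other signs.

The map $y\mapsto-y$ exchanges $u$ and $v$ and preserves the law of $y$. Hence $\mathbb Eh_i=0$. Since $\|\nabla^2a\|\le\eta/4$, we also have $\sum_k(\nabla_kh_i)^2\le\eta^2$. Lemma 8 yields
$$\mathbb Em_i^2\le\mathbb Eh_i^2\le2\eta^2. \tag{6}$$

Suppose $|w_i'-w_i|=|w_i''-w_i|=2$ for all $i$. Let $\alpha_i',\beta_i'$ be the integrals of $u_i,v_i$ against $d_i'$, and define $\alpha_i'',\beta_i''$ similarly. By multilinearity,
$$D_{ij}=-\alpha_i'\alpha_j''\,\partial_{ij}a(u)-\beta_i'\beta_j''\,\partial_{ij}a(v).$$
We have $\{w_i,w_i'\}=\{0,2e\}$ for some sign $e$, so $(\alpha_i',\beta_i')=\pm(e-m_i,\,e+m_i)$. This pair has squared length $2+2m_i^2$, as does $(\alpha_i'',\beta_i'')$. For unit vectors $p,q$, it follows that
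$$|\langle p,Dq\rangle|\le\frac\eta4\Big(\sum_ip_i^2(2+2m_i^2)\Big)^{1/2}\Big(\sum_jq_j^2(2+2m_j^2)\Big)^{1/2}.$$
Taking expectations and using (3) and (6), we obtain
$$\|\Delta S(w;w',w'')\|\le\eta/2+O(\eta^2). \tag{7}$$
If $w_i=0$, $w_i'=2$, and $w_i''=-2$, then $R_i'R_i''=(\cosh h_i)^{-2}=1-m_i^2$. So (4) and (6) give
$$S(w^{i\to2})+S(w^{i\to-2})-2S(w^{i\to0})=O(\eta^2). \tag{8}$$

*Estimate for $T$.* Regard $S(u+v)$ as a function of $2n$ signs. Its matrix of second differences has four $n\times n$ blocks. Each is a matrix of the form (7), except that the two mixed blocks also have diagonal entries, which equal (8) up to sign. Consequently $[G]\le2\eta$, and the block of $\Delta G(u,v)$ belonging to the variables $u$ has norm at most $\eta/4+\eta/2+O(\eta^2)$.

Apply Lemma 9 to $G(u,v)-a(v)$, whose interaction is at most $3\eta$. Here there are $2n$ factors: each $u_i$ is retained and paired with a dummy sign, and each $v_i$ is summed out and paired with a one-point set. For $x=u$ and $x'=x''=-u$, the nonzero part of $D$ is exactly the block just estimated. Hence
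$$[T]\le3\eta/4+O(\eta^2)\le\eta . \qquad ■$$

## 4. The Span of the Memoryless Sequences

We first decompose random vectors, with bounds that do not depend on the dimension. We then apply the decomposition to longer and longer blocks of an individual sequence.

### 4.1. A Converse to Azuma's Inequality

For $0<s\le1/2$, let $\gamma_s$ be the law $\mathcal N(0,s^2)$ conditioned on $[-s,s]$. The following lemma combines the known arguments described in §1.1. Its proof is given in Appendix A.

**Lemma 11** *For each $s$ there is $\kappa\in(0,1)$, independent of $n$, such that the following holds. Every finitely supported $\kappa$-subgaussian vector $X\in[-\kappa,\kappa]^n$ can be coupled with $W\sim\gamma_s^n$ so that $\mathbb E[W\mid X]=X$, and so that each conditional law of $W$ given $X$ has a log-concave density with respect to $\gamma_s^n$.*

We also use the classical device of dithered rounding (Schuchman, 1964). For $m\in[-1,1]$ and $A$ uniform on $[-1,1]$, put
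$$\xi=\operatorname{sign}(m-A),\qquad B=m-A-\xi. \tag{9}$$
Then $\mathbb E\xi=m$. Moreover $B$ is uniform on $[-1,1]$, since the two values of $\xi$ translate the two pieces of $[m-1,m+1]$ onto $[-1,m]$ and $[m,1]$.

Let $\lambda$ be the law of the sum of a fair sign and two uniform variables on $[-1,1]$, all three independent. It is symmetric and supported on $[-3,3]$.

**Theorem 12** *There is an absolute constant $L_0\ge1$ such that, for every $n$, every $\sigma$-subgaussian vector $X\in[-\sigma,\sigma]^n$ has the law of*
$$L_0\sigma\,(Z^1+Z^2+Z^3)$$
*for some random vectors $Z^1,Z^2,Z^3$, each having law $\lambda^n$.*

**Proof** We choose $s$ below, take $\kappa$ from Lemma 11, and put $L_0=1/\kappa$. By scaling, assume $\sigma=\kappa$. The set of laws with the required representation is weakly compact, and conditional expectations of $X$ satisfy the same hypotheses as $X$. We may therefore assume that $X$ is finitely supported. Let $W$ be as in Lemma 11.

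Given $(X,W)$, draw $2n$ independent signs $U_i^\circ,V_i^\circ$, where $U_i^\circ$ and $V_i^\circ$ have mean $W_i$. Unconditionally, $U^\circ+V^\circ$ has independent centered coordinates. Given $X=x$, the law of $(U^\circ,V^\circ)$ is proportional to $e^F$, where
$$F(u,v)=\log\mathbb E\Big[\prod_i(1+u_iW_i)(1+v_iW_i)\,\Big|\,X=x\Big].$$
This function depends only on $u+v$.

To bound $[F]$, fix $(u,v)$ and reweight the conditional law of $W$ by the displayed product. The new law again has a log-concave density with respect to $\gamma_s^n$. By the inequality of Brascamp and Lieb (1976), it satisfies $\operatorname{Var}f\le s^2\,\mathbb E|\nabla f|^2$ for smooth $f$.

Let $r_1,\dots,r_{2n}$ be the ratios
$$\frac{1-u_iW_i}{1+u_iW_i},\qquad\frac{1-v_iW_i}{1+v_iW_i}.$$
Each lies in $[1/3,3]$ and is an $8$-Lipschitz function of one coordinate of $W$. Under the reweighted law, therefore, $\|\operatorname{Cov}(r)\|\le128s^2$. For $k\ne l$,
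$$(\Delta F(u,v))_{kl}=\log\Big(1+\frac{\operatorname{Cov}(r_k,r_l)}{\mathbb Er_k\,\mathbb Er_l}\Big).$$
Thus $[F]=O(s^2)$. Fix an absolute $s$ small enough that $[F]\le\eta_0$.

Apply Lemma 10 for each value of $X$. We obtain sign vectors $U,V$ such that $U+V$ has independent centered coordinates. Given $X$, each of $U$ and $V$ has independent coordinates. Their conditional means are equal and sum to $2X$, so both are $X$. The vectors
$$M^1=\tfrac12(U+V),\qquad M^2=\tfrac12(X-U),\qquad M^3=\tfrac12(X-V)$$
lie in $[-1,1]^n$, sum to $X$, and satisfy
$$\mathbb E\prod_{i\in J}M_i^k=0\quad\text{for every nonempty }J\subseteq\{1,\dots,n\}. \tag{10}$$

Finally, apply (9) to each $M_i^k$ with independent dithers, so that $M^k=\xi^k+A^k+B^k$. By (10), each $\xi^k$ is uniform on $\{\pm1\}^n$. Reading superscripts modulo three, set
$$Z^k=\xi^k+A^{k+1}+B^{k+2}.$$
Given $M^1,M^2,M^3$ and $\xi^k$, the pair $(A^{k+1},B^{k+2})$ is uniform on $[-1,1]^{2n}$. Hence $Z^k\sim\lambda^n$, and $Z^1+Z^2+Z^3=X$. ■

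### 4.2. Principal Result

**Theorem 13** *For a bounded real sequence $\mathbf y$, the following are equivalent:*

*(i) $\mathbf y$ is a finite linear combination of memoryless sequences;*

*(ii) $\mathbf y$ is a Hoeffding sequence;*

*(iii) $\mathbf y$ is a sum of three memoryless sequences.*

*If (ii) holds with parameter $\sigma\ge\sup_i|y_i|$, then $\mathbf y=L_0\sigma(\mathbf z^1+\mathbf z^2+\mathbf z^3)$, where each $\mathbf z^k$ takes values in $[-3,3]$ and is normal for $\lambda$.*

**Proof** Clearly (iii) implies (i), and (i) implies (ii) by Lemma 4. It remains to prove the last assertion. Put $L=L_0\sigma$.

Let $\mathcal K_q$ be the set of laws of $L(Z^1+Z^2+Z^3)$ with each $Z^k\sim\lambda^q$. Let $\mu_{n,q}$ be the empirical law of the $\lceil n/q^2\rceil$ consecutive, non-overlapping $q$-blocks of $\mathbf y$ that follow position $n$. By Lemma 5 and Theorem 12, every limit point of $\mu_{n,q}$ as $n\to\infty$ lies in $\mathcal K_q$.

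On a compact set, weak convergence is equivalent to convergence in Wasserstein distance. We may therefore choose strictly increasing integers $N_q\ge q^4$ such that, for every $n\ge N_q$, there is a coupling with
$$Y\sim\mu_{n,q},\qquad Z^k\sim\lambda^q,\qquad\mathbb E\max_{i\le q}|Y_i-L(Z_i^1+Z_i^2+Z_i^3)|\le1/q. \tag{11}$$
Define
$$n_0=N_1,\qquad q_r=\max\{q:N_q\le n_r\},\qquad n_{r+1}=n_r+q_r\lceil n_r/q_r^2\rceil .$$
Then $q_r\to\infty$, $q_r\le n_r^{1/4}$, and $n_{r+1}/n_r\to1$.

Set $z_i^k=0$ for $i\le n_0$. Divide each segment $(n_r,n_{r+1}]$ into blocks of length $q_r$, and take the coupling (11) for $(n_r,q_r)$. Independently on each block, draw $(\mathbf z^1,\mathbf z^2,\mathbf z^3)$ from the conditional law of $(Z^1,Z^2,Z^3)$ given that $Y$ equals that block of $\mathbf y$.

A uniformly chosen block of $\mathbf z^k$ in segment $r$ then has law $\lambda^{q_r}$. So for continuous $f$ on $[-3,3]^m$, the expected average of $f$ over the windows of $\mathbf z^k$ starting in this segment is
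$$\int f\,d\lambda^m+O\big(m\|f\|_\infty/q_r\big).$$
The error comes from windows that cross a block boundary. Likewise, the expected average over the segment of
$$e_i=|y_i/L-z_i^1-z_i^2-z_i^3|$$
is at most $1/(Lq_r)$. Since $n_{r+1}/n_r\to1$, the expected averages over $[1,n]$ converge to $\int f\,d\lambda^m$ and to $0$, respectively. By Lemma 6, with probability one all three sequences are normal for $\lambda$ and $n^{-1}\sum_{i\le n}e_i\to0$.

Fix such a realization. As $|y_i/L|\le1$, we can move each $z_i^k$ by at most $e_i$, staying in $[-3,3]$, so that the three values sum to $y_i/L$. By uniform continuity, these changes do not affect the weak limits. ■

### 4.3. A Counterexample

A sum of two memoryless sequences satisfies an additional constraint. Where their sum is constant, the two sequences have opposite increments, and this forces many moments to agree.

**Theorem 14** *Some Hoeffding sequence is not a sum of two memoryless sequences.*

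**Proof** Choose integers $1\le q_r\le r$ so that every positive integer occurs infinitely often. Divide $(r!,(r+1)!]$ into blocks of length $q_r$. On each block, let $\mathbf y$ have the constant value $\pm q_r^{-1/2}$, using independent fair signs, and put $y_1=0$.

The Cauchy–Schwarz inequality within blocks gives $\mathbb E\exp\langle t,y_{i+1}^{i+m}\rangle\le e^{|t|^2/2}$ for all $i$. By Lemma 6 and Markov's inequality, $\mathbf y$ is almost surely a Hoeffding sequence with parameter $1$. Fix such a realization.

Suppose that $\mathbf y=\mathbf u-\mathbf v$, where $\mathbf u,\mathbf v$ are memoryless and bounded by $L$. Fix $q$ and put $\delta=q^{-1/2}$. Along the indices $r$ with $q_r=q$, take a limit $(U,V)$ of the empirical laws of the non-overlapping $q$-blocks of $(\mathbf u,\mathbf v)$ in $[1,(r+1)!]$. Since $q$ divides $r!$ and $r!/(r+1)!\to0$,
$$U-V=\pm\delta(1,\dots,1)\quad\text{with probability one.} \tag{12}$$

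Let $\varphi$ be continuous and let $J\subseteq\{2,\dots,q\}$ be nonempty. The sequence $\varphi(u_i)\prod_{j\in J}u_{i+j-1}$ is memoryless: in any weak limit of $\mathbf u$, its last factor has mean zero given all earlier entries. By Lemmas 4 and 5, its average along $i\equiv1\pmod q$ tends to zero. Thus
$$\mathbb E\,\varphi(U_1)\prod_{j\in J}U_j=0 .$$
This extends to bounded measurable $\varphi$. Expanding the product below gives
$$\mathbb E\,\varphi(U_1)\prod_{j=2}^{k+1}(U_1-U_j)=\mathbb E\,\varphi(U_1)(U_1)^k,\qquad0\le k<q .$$
The same identity holds for $V$.

By (12), $U_1-U_j=V_1-V_j$ for every $j$. Moreover, the residue $\theta\in[0,2\delta)$ of $U_1$ modulo $2\delta$ is also the residue of $V_1+\delta$. It follows that
$$\mathbb E\,p_\theta(U_1)=\mathbb E\,p_\theta(V_1)$$
for every polynomial $p_\theta$ of degree less than $q$ whose coefficients are bounded measurable functions of $\theta$. Take
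$$p_\theta(x)=\prod_{|j|\le\lceil L/(2\delta)\rceil}(x-\theta-2\delta j)^2 .$$
This polynomial vanishes at $U_1$. It is positive at $V_1$, because $V_1-\theta$ is an odd multiple of $\delta$. Its degree is at most $2L\sqrt q+6$, which is less than $q$ when $q$ is large. This is a contradiction. ■

## 5. Extension to General Losses

Let $\ell$ be as in §2.1, and assume that $\mathcal Y$ is convex with nonempty interior. The loss elicits the property $\Gamma(Q)=\operatorname{argmin}_x\mathbb E_Q\ell(x,Y)$ on compactly supported laws $Q$. Fix $c\in\mathcal X$ and write $\psi=\nabla\ell(c,\cdot)$. The level set of $\Gamma$ at $c$ is
$$\mathcal Q_c=\{Q:c\in\Gamma(Q)\}=\{Q:\mathbb E_Q\psi=0\}.$$

We assume that $0$ lies in the relative interior of the convex hull of $\psi(\mathcal Y)$. This excludes degenerate predictions, such as a mean on the boundary of $\mathcal Y$. It ensures that for every finite subset of $\mathcal Y$, some finitely supported $Q\in\mathcal Q_c$ gives positive mass to each of its points.

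Let $\mu$ be the mean of one member of $\mathcal Q_c$, and define
$$E=\{e\in\mathbb R^d:\ \langle e,\mathbb E_QY-\mu\rangle=0\text{ for all }Q\in\mathcal Q_c\}.$$
This is the subspace of directions in which the statement $c\in\Gamma(Q)$ determines the mean of $Q$.

**Theorem 15** *Under these assumptions, the affine hull of the bounded sequences that are $\ell$-memoryless for $c$ consists of all bounded $\mathbf y\in(\mathbb R^d)^{\mathbb N}$ such that $(\langle e,y_i-\mu\rangle)_{i\ge1}$ is a Hoeffding sequence for every $e\in E$.*

**Proof** Let $e\in E$. A finitely supported signed measure that annihilates $1$ and $\psi$ is a multiple of the difference of two members of $\mathcal Q_c$. It therefore annihilates $\langle e,\cdot\rangle$. By linear algebra, $\langle e,\cdot\rangle$ is a linear combination of $1$ and the coordinates of $\psi$. Integrating against a member of $\mathcal Q_c$ identifies the constant, so
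$$\langle e,y-\mu\rangle=\langle\beta,\psi(y)\rangle\quad\text{on }\mathcal Y$$
for some $\beta$. By Theorem 2, this function maps each bounded sequence that is $\ell$-memoryless for $c$ to a memoryless sequence. Lemma 4 gives one inclusion.

For the other, note that any sequence in $\mathcal Y$ that is normal for a member of $\mathcal Q_c$ is $\ell$-memoryless for $c$, so the affine hull is nonempty. Let $\mathcal D$ be its space of differences. We must show that a bounded sequence $\mathbf h$ lies in $\mathcal D$ whenever $\langle e,\mathbf h\rangle$ is Hoeffding for all $e\in E$. Decompose $\mathbf h$ orthogonally and apply Theorem 13 to its coordinates in $E$. It then suffices to treat two cases:

(a) $\mathbf h$ takes values in $E^\perp$;

(b) $\mathbf h$ is normal for a centered law.

By scaling, we may assume that $\sup_i|h_i|$ is as small as we wish. Define
$$P=\{p\in(\operatorname{int}\mathcal Y)^4:p_1+p_2=p_3+p_4\},\qquad\Psi(p)=(\psi(p_1),\dots,\psi(p_4)).$$

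We first identify the linear functionals that are nonnegative on $\Psi(P)$. Such a functional has the form $\sum_kf_k(p_k)$ with $f_k=\langle\beta_k,\psi\rangle$. By continuity, it is nonnegative on all $p\in\mathcal Y^4$ with $p_1+p_2=p_3+p_4$. Take $p=(y,y',y,y')$ and integrate $y'$ against a member of $\mathcal Q_c$ to get $f_1+f_3\ge0$. This function integrates to zero against a member of $\mathcal Q_c$ charging any given point, so $f_1+f_3=0$. In the same way, $f_2+f_4=f_1+f_4=0$.

Thus $f_1(p_1)+f_1(p_2)\ge f_1(p_3)+f_1(p_4)$ whenever $p_1+p_2=p_3+p_4$, and by symmetry equality holds. The continuous function $f_1$ is therefore affine. As it has mean zero on $\mathcal Q_c$, it equals $\langle e,\cdot-\mu\rangle$ for some $e\in E$. Hence
$$\sum_kf_k(p_k)=\langle e,\,p_1+p_2-p_3-p_4\rangle\quad\text{for all }p\in\mathcal Y^4. \tag{13}$$

In particular, every such functional vanishes on $\Psi(P)$. By separation, $0$ is interior to the convex hull of $\Psi(P)$ within its linear span $\Lambda$. Choose a finite $P_0\subseteq P$ such that $0$ is also interior, within $\Lambda$, to the convex hull of $\Psi(P_0)$.

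Write $p+h=(p_1+h,p_2,p_3,p_4)$. Let $\rho$ be a law supported in a sufficiently small ball about the origin, with mean in $E^\perp$. By (13), the points $\int\Psi(p+h)\,d\rho(h)$, $p\in P_0$, are annihilated by every functional that annihilates $\Lambda$. They therefore lie in $\Lambda$, and they are close to the points $\Psi(p)$. So there is a probability vector $q_\rho$ on $P_0$ with
$$\sum_{p\in P_0}q_\rho(p)\int\Psi(p+h)\,d\rho(h)=0. \tag{14}$$

Draw $p^{(1)},p^{(2)},\dots$ independently from laws specified below, and let $\mathbf u^1,\dots,\mathbf u^4$ be the component sequences of $p^{(i)}+h_i$. These are bounded, and $\mathbf h=\mathbf u^1+\mathbf u^2-\mathbf u^3-\mathbf u^4$.

In case (a), draw $p^{(i)}$ from $q_\rho$ with $\rho=\delta_{h_i}$. By (14), each $\mathbf u^k$ has independent entries whose laws lie in $\mathcal Q_c$. Such a bounded sequence is almost surely $\ell$-memoryless for $c$ (Frongillo and Nobel, 2020, Proposition 15).

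In case (b), let $\rho$ be the law for which $\mathbf h$ is normal, and draw every $p^{(i)}$ from $q_\rho$. By Lemma 6, the sequence $(p^{(i)},h_i)$ is almost surely normal for $q_\rho\otimes\rho$. By (14), each $\mathbf u^k$ is then normal for a member of $\mathcal Q_c$.

In both cases $\mathbf h\in\mathcal D$. ■

For a loss that elicits the mean, $E=\mathbb R^d$. When $d=1$, the first paragraph of the proof shows that $E=\mathbb R$ only if $\mathcal Q_c$ is exactly the set of laws with mean $\mu$. In every other case, all bounded sequences lie in the affine hull. This includes the $\tau$-expectile for $\tau\ne1/2$ and $c$ interior to $\mathcal Y$, since $\psi$ is then not affine.

## 6. Applications to Normal Sequences and Prediction Markets

A binary sequence is Borel normal if it is normal for the uniform law on $\{0,1\}$. Theorem 13 identifies what can be built from such sequences by termwise addition and subtraction, without carries.

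**Corollary 16** *An integer sequence $\mathbf y$ is a Hoeffding sequence if and only if, for some $K$, there are Borel normal binary sequences $\mathbf b^1,\dots,\mathbf b^{2K}$ with*
$$\mathbf y=(\mathbf b^1+\dots+\mathbf b^K)-(\mathbf b^{K+1}+\dots+\mathbf b^{2K}).$$

**Proof** Each $\mathbf b^k-1/2$ is memoryless, so such a combination is Hoeffding by Lemma 4.

Conversely, divide each summand in Theorem 13 into a large even number of equal parts. This gives $2\mathbf y=\mathbf m^1+\dots+\mathbf m^{2K}$, where each $\mathbf m^k$ takes values in $[-1,1]$ and is normal for a centered law. Let the $A_i^1$ be independent and uniform on $(-1,1)$. Apply (9) successively to $m_i^1,\dots,m_i^{2K}$, taking $A_i^{k+1}=-B_i^k$. The errors telescope:
$$2y_i-\sum_k\xi_i^k=A_i^1+B_i^{2K}.$$
The left side is an even integer and the right side lies in $(-2,2)$, so both vanish.

For fixed $k$, the signs $\xi_i^k$ are independent with means $m_i^k$. By Lemma 6, almost surely the averages of $\prod_{j\in J}\xi_{i+j}^k$ tend to zero for every finite nonempty $J$. Hence each sign sequence is normal for the uniform law. Take $b_i^k=(1+\xi_i^k)/2$ for $k\le K$, and $b_i^k=(1-\xi_i^k)/2$ otherwise. ■

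The principal result also has a market interpretation. Consider a repeated cost-function market for a bounded security, opened each time at price $c$. Frongillo and Nobel (2020, Theorem 19) show that continuous finite-memory traders cannot earn linear profits exactly when the payoffs, less $c$, have martingale difference weak limits.

Suppose now that the payoff $\mathbf y$ may be divided into finitely many bounded securities, with opening prices summing to $c$, and that traders in each security see only its own history. By Theorems 13 and 14, all these markets can be made efficient if and only if $\mathbf y-c$ is a Hoeffding sequence. Three securities are enough, and three may be needed.

For an example, return to $y_i=\cos(2^i\theta)$. By the ergodic theorem, for almost every $\theta$ its weak limits are $(\cos(2^j\Theta))_{j\le m}$, with $\Theta$ uniform on $[0,2\pi]$. Read in reverse order, these are bounded martingale differences, so Azuma's inequality gives (1). This perfectly predictable security can therefore be divided into three efficiently priced ones.

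## 7. Discussion and Future Work

The weighted Hoeffding inequality is exactly the part of memorylessness that is preserved by linear operations. Although memorylessness is defined through a direction of time, the condition describing its span has none. For general losses, the surviving constraints are determined by the directions in which the elicited property fixes the mean.

Our decomposition looks ahead in the sequence, and it uses a fixed point theorem and a random choice. It would be interesting to know when it can be carried out online. We have not tried to optimize $L_0$, or the number of terms in Theorem 15 and Corollary 16. Theorem 15 also assumes a convex outcome space. On a finite outcome space there can be arithmetic constraints as well, and describing them for general losses remains open.

## Appendix A. Proof of Lemma 11

Let $\xi$ be a vector of independent fair signs, and let $g$ be a standard Gaussian vector. For a bounded set $\mathcal T$ and a random vector $X$, write $h_X(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}\langle t,X\rangle$. We use two theorems, in which $C$ is an absolute constant.

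- If $X$ is $\sigma$-subgaussian, then $h_X(\mathcal T)\le C\sigma h_g(\mathcal T)$ (Talagrand, 2021, Theorem 2.10.11).
- Every $\mathcal T$ is contained in a sum $\mathcal T_1+\mathcal T_2$ with $\sup_{t\in\mathcal T_1}\sum_i|t_i|\le Ch_\xi(\mathcal T)$ and $h_g(\mathcal T_2)\le Ch_\xi(\mathcal T)$ (Bednorz and Latała, 2014).

**Proof** [of Lemma 11] Let $W\sim\gamma_s^n$ and $b=\mathbb E|W_1|$. The two theorems give $h_X\le(C+C^2)\kappa\,h_\xi$. Since $\mathbb E[W\mid\operatorname{sign}W]=b\operatorname{sign}W$, Jensen's inequality gives $b\,h_\xi\le h_W$. For $\kappa$ small enough, depending only on $s$, we therefore have
$$h_{2X}\le h_W. \tag{15}$$
The same inequality holds for concatenations of $N$ independent copies of $X$ and of $W$, since these satisfy the same hypotheses.

We next apply the tensorization argument of Liu (2025) and van Handel (2025). Let $\varphi(w)=\max_k(\alpha_k+\langle\theta_k,w\rangle)$ be a maximum of finitely many affine functions. Let $k(X)$ be a maximizing index at $2X$, and let $\rho$ be its law. Choose empirical laws $\rho_N\to\rho$ with denominator $N$. Let $\mathcal T_N$ consist of the vectors $(\theta_{k_1},\dots,\theta_{k_N})$ whose indices have empirical law $\rho_N$.

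The maximizing indices of $N$ independent copies of $X$ can be given empirical law $\rho_N$ by changing $o(N)$ of them in expectation. For the concatenated vectors, it follows that
$$\mathbb E\varphi(2X)-o(1)\le\frac{h_{2X}(\mathcal T_N)}N+\sum_k\rho_N(k)\alpha_k\le\frac{h_W(\mathcal T_N)}N+\sum_k\rho_N(k)\alpha_k\le\mathbb E\varphi(W).$$
Thus $\mathbb E\varphi(2X)\le\mathbb E\varphi(W)$.

We finish as in Hua, Song, and Tudose (2026, Proposition 3.3). Let $X$ take the values $x_k$ with probabilities $p_k>0$, and define
$$\Phi(\alpha,\theta)=\mathbb E\log\sum_kp_ke^{\alpha_k+\langle\theta_k,W\rangle}-\sum_kp_k\big(\alpha_k+\langle\theta_k,x_k\rangle\big).$$
As $X$ and $W$ are centered, $\Phi$ is unchanged by a common translation of the pairs $(\alpha_k,\theta_k)$. Restrict it to the subspace on which $\sum_kp_k(\alpha_k,\theta_k)=0$. There the last sum is at most $\frac12\mathbb E\varphi(2X)$, so
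$$\Phi\ge\tfrac12\mathbb E\varphi(W)+\log\min_kp_k .$$
On this subspace $\varphi\ge0$. Also, $\mathbb E\varphi(W)$ is continuous and positively homogeneous in $(\alpha,\theta)$, and it is positive unless $(\alpha,\theta)=0$. Hence $\Phi$ attains a global minimum.

At a minimizer, the log-concave functions
$$f_k(w)=\frac{e^{\alpha_k+\langle\theta_k,w\rangle}}{\sum_jp_je^{\alpha_j+\langle\theta_j,w\rangle}}$$
satisfy $\mathbb Ef_k(W)=1$ and $\mathbb E\,Wf_k(W)=x_k$. They also satisfy $\sum_kp_kf_k=1$. Taking $f_k\,d\gamma_s^n$ as the conditional law given $X=x_k$ defines the required coupling. ■
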